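# The True Cost of Confidence in Identifying Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unverifiable sample complexity of Katz-Samuels and Jamieson: the expected value of a stopping time after which, with probability $1-\delta$, a bandit algorithm recommends only $\epsilon$-good arms. Their upper bound multiplies an instance-dependent hardness $H$ by $\log(1/\delta)$, and all later bounds that we know of are also at least linear in $\log(1/\delta)$. We give one algorithm, with $\delta$ as its only parameter, whose complexity is *(i)* $H\sqrt{\log(1/\delta)}$ on every instance, up to logarithms of $H$, and *(ii)* $O(\log\log(1/\delta))$ on each fixed instance as $\delta\to0$. We prove that the exponent $1/2$ and the doubly logarithmic rate are optimal. Both results use the fact that the definition lets the stopping time know which arms are good. For stopping times that know the means only up to relabelling, the same algorithm makes the cost of confidence additive, and we prove a nearly matching lower bound for every instance.

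## 1 Introduction

An adaptive experiment can be right long before it can prove so. Katz-Samuels and Jamieson [1] turned this observation into a performance measure, the *unverifiable sample complexity*. They showed that for finding an $\epsilon$-good arm it can be far smaller than the number of arms. This paper asks how the measure depends on the failure probability $\delta$. An example shows that the answer need not be $\log(1/\delta)$.

Take two Gaussian arms with means $0$ and $1$, in unknown order. The player samples both for $t$ rounds and backs the one that looks better. She keeps sampling, but changes her recommendation only if confidence bounds at level $\delta$ refute it. An observer must announce a time after which, with probability $1-\delta$, she makes no more mistakes.

An observer who does not know the order needs about $\log(1/\delta)$ rounds, as any test would. The definition in [1], however, lets the observer know the instance. He can then announce at round $t$ if her choice was right. He waits $O(\log(1/\delta))$ rounds only with probability $e^{-\Omega(t)}$. The best $t$ gives an expected time of $O(\log\log(1/\delta))$.

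With many arms, settling early has a price. The player has not seen most of the arms, and if one of them is much better she will be slow to move to it. We show that balancing these effects costs a factor $\sqrt{\log(1/\delta)}$. We give upper and lower bounds for both kinds of observer.

### 1.1 Multi-armed bandits

An instance $\rho$ consists of $n$ reward distributions with means $\mu_1,\dots,\mu_n$. In round $t=1,2,\dots$ the player pulls one arm, sees an independent reward from it, and recommends an arm $\widehat S_t$. The $\sigma$-field $\mathcal F_t$ contains the history and the player's internal randomness up to round $t$.

For the analysis only, we order the means as $\mu_1\ge\dots\ge\mu_n$. An arm is *$\epsilon$-good* if its mean exceeds $\mu_1-\epsilon$. Let $m$ be the number of such arms, and assume $m<n$. The algorithm is told neither $\epsilon$ nor $m$.

Throughout, $\delta\le1/4$, $L=\ln(1/\delta)$ and $\log x=\max(\ln x,1)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Put $\Delta_{j,i}=\mu_j-\mu_i$, and for $j\le m<m'\le n$ define
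$$
H(j,m')=\frac1j\sum_{i=1}^n\Delta_{j,\,i\vee m'}^{-2}.
$$
The case $m'=m+1$ has its own notation:
$$
H_j=H(j,m+1),\qquad \Delta_j=\Delta_{j,m+1},\qquad \ell_j=\log\log\Delta_j^{-2},\qquad B_j=H_j\,\ell_j\log H_j .
$$
Informally, $H_j$ is the cost of drawing $n/j$ random arms and separating one of the top $j$ from the bad ones at constant confidence.

### 1.2 Revisiting unverifiable sample complexity: what the stopping time knows

The first definition is the SimplePAC criterion of [1].

**Definition 1.** Fix an algorithm. An $(\mathcal F_t)$-stopping time $\tau\ge1$ is *valid* for $(\rho,\epsilon,\delta)$ if
$$
\mathbb P_\rho(\widehat S_t\text{ is $\epsilon$-good for all }t\ge\tau)\ge1-\delta .
$$
The *unverifiable sample complexity* $\mathcal U(\rho,\epsilon,\delta)$ is the infimum of $\mathbb E_\rho[\tau]$ over valid $\tau$.

The rule $\tau$ may depend on $\rho$, including on which arm has which mean. This freedom is explicit in [1], and the upper bound proofs there use it. We also study the stricter notion without it.

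**Definition 2.** A stopping rule is *label-blind* if the same rule is valid for every relabelling of $\rho$. We write $\mathcal U^{\rm blind}(\rho,\epsilon,\delta)$ for the infimum, over such rules, of the largest expected stopping time among the relabellings.

Clearly $\mathcal U\le\mathcal U^{\rm blind}$. The bound on $\mathcal U$ in Theorem 2 of [1] is at least of order $L\min_jH_j\log H_j$ (Remark 3). Up to universal constants, our results are as follows. One algorithm attains all three upper bounds.

| Quantity | Upper bound (Theorem 4) | Lower bound (Gaussian arms) |
|---|---|---|
| $\mathcal U^{\rm blind}$ | $\min_j\{B_j+\Delta_j^{-2}L\}$ | $\min_j\{H_j+\Delta_j^{-2}L\}$ on every instance, if $\delta\le\frac1{512m^2}$ (Theorem 1) |
| $\mathcal U$, any $\delta$ | $\sqrt L\,\min_jB_j$ | $\sqrt L\,\min_jH_j$ on some instance (Theorem 2) |
| $\mathcal U$, as $\delta\to0$ | $\ln L\cdot\sum_{i>m}\Delta_{1,i}^{-2}$ | the same, for algorithms with $\mathcal U\le L^{o(1)}$ everywhere (Theorem 3) |

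### 1.3 Motivating Examples

**Equal gaps.** Suppose $m\le n/2$ arms have mean $\epsilon$ and the others have mean $0$. Ignoring logarithms of $n$ and $1/\epsilon$, the bounds in [1] and [2] are $\frac nm\epsilon^{-2}L$. Ours is
$$
\epsilon^{-2}\min\Big\{\frac nm+L,\ \frac nm\sqrt L\Big\}.
$$
The first expression is attained by a label-blind rule. It is also a lower bound for such rules whenever $\delta\le1/512$.

**One clear winner among many marginal ones.** Suppose $\mu_1=1$, the next $n/2-1$ arms have mean $n^{-1/2}$, the others have mean $0$, and $\epsilon=1$. Half of the arms are good, and the lower bound of [1] equals zero. Yet the clear winner is hard to find, and the other good arms are hard to recognize. Our lower bound is $\Omega(n)$ under either definition, on average over labellings.

### 1.4 Related work

**Algorithms for $\epsilon$-good identification.** Zhao, Stephens, Szepesvári and Jun [2] combined the brackets of [1] with Sequential Halving. Their algorithm needs no $\delta$ and has a high-probability guarantee proportional to $L$. Pilliat [3] treats general arm reservoirs with a $\log^4(t/\delta)$ factor. Hwang and Park [4] give another anytime method whose budget is proportional to $L$. Fixed-budget and quantile versions are studied in [6, 7]. Guarantees at a deterministic time cannot be sublinear in $L$. We know of no earlier sublinear bound for Definition 1.

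**Algorithms for a known threshold.** The closest work to our label-blind results is that of Li and Cheung [5], on certifying one arm above a *known* threshold $\mu_0$. With $H(j)$ the threshold analogue of $H_j$, they prove the lower bound
$$
c\min_j\big\{(\mu_j-\mu_0)^{-2}L+H(j)/\log^2(m+1)\big\}
$$
for $\delta\le c/m^2$ and algorithms that are correct on all instances. Their upper bound has an extra $\log n$ on the first term and several logarithms on the second.

The additive form is therefore theirs in that problem, and it appears earlier in the search for a biased coin [8, 9]. Our lower bound has no $\log^2$ loss, assumes correctness only on relabellings of one instance, and covers $k$ outputs. Our upper bound uses no threshold and has no extra factor on $L$.

**Techniques.** We use random brackets from [1], an index of the lil'UCB type [11], the separation of exploration from verification [10], and elimination [12]. The opening example resembles committing after logarithmically many trials [16], with $L$ as the horizon. Lemma 1 combines the Simulator of [13] with the duplicated-mean instance of [14]. Theorem 3 follows the pattern of Lai and Robbins [17]. The new ingredients are the delayed and audited recommendation, the commitment bound of Lemma 2, and the second-moment form of Lemma 1.

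## 2 Lower bounds

In this section rewards are $\mathcal N(\mu_i,1)$, and we identify an instance with its mean vector.

The first theorem uses the random permutation model [13, 14, 1]. A *procedure* consists of a sampling rule, a stopping time $\tau$, and an output set $\widehat S$. It may be tailored to the multiset of means, but the arms are presented in a uniformly random order.

**Theorem 1.** *Let $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_n$. Let $1\le k\le m<m'\le n$ satisfy*
$$
\theta:=\frac{(m'-m)k}{\delta m}\ge512 .
$$
*Suppose a procedure outputs $k$ arms, and with probability at least $1-\delta$ all of them are among the top $m$. Then*
$$
\mathbb E[\tau]\ \ge\ c\min_{k/16\le j\le m}\Big\{k\,H(j,m')+\Delta_{j,m'}^{-2}\ln\theta\Big\}.
$$

**Corollary 1.**

*(a) If $\delta\le1/(512m^2)$, every algorithm has $\mathcal U^{\rm blind}\ge c\min_{j\le m}\{H_j+\Delta_j^{-2}L\}$.*

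*(b) If $\delta\le1/1024$ and $2m\le n$, then for every algorithm the average of $\mathcal U$ over relabellings is at least $c\min_{j\le m}H(j,2m)$.*

**Remark 1.** Take $\delta\le1/512$ and $m'=m+\lceil m/k\rceil$. For every $j\le m$,
$$
kH(j,m')\ge\frac km\sum_{i>m}\Delta_{1,i}^{-2}-\Delta_{1,m+1}^{-2}.
$$
Up to a constant, the right side is the bound in Theorem 1 of [1], and it is negative if $m'>n$. The second example in Section 1.3 shows that the left side can be much larger.

Read literally, the statement in [1] lets $\tau$ depend on the labels while requiring correctness only at time $\tau$. One of these freedoms must be dropped. Otherwise one could recommend a fresh random arm each round and stop when it is good, which takes $n/m$ rounds on average whatever the gaps. The two parts of Corollary 1 cover the two possible restrictions.

The next two theorems apply to all valid stopping times. The first says that finishing early on an easy instance forces a long wait on a slightly harder one.

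**Theorem 2.** *Let $\delta\le1/256$ and $\epsilon\le1/2$. Let $s\le L$ be a positive integer and $n$ a multiple of $2s$. Let $\mu$ have $n/2$ means equal to $\epsilon$ and $n/2$ equal to $0$. For every algorithm, either*
$$
\mathcal U(\mu,\epsilon,\delta)\ge\frac{s}{64\epsilon^2},
$$
*or some instance $\lambda$, obtained by raising $n/(2s)$ of the zero means to $2\epsilon$, satisfies*
$$
\mathcal U(\lambda,\epsilon,\delta)\ge\frac{L}{32\epsilon^2}.
$$

**Remark 2.** Here $\min_jH_j$ is $2\epsilon^{-2}$ for $\mu$ and at most $2s\epsilon^{-2}$ for $\lambda$. With $s=\lceil\sqrt L\rceil$, every algorithm has $\mathcal U\ge\frac1{128}\sqrt L\min_jH_j$ on one of these instances. With $\epsilon=1/2$ and $s=\lceil\sqrt{L/\log L}\rceil$, any guarantee $\mathcal U\le f(\delta)\min_jB_j$ for all instances requires $f(\delta)\ge c\sqrt{L/\log L}$.

**Theorem 3.** *Fix $n$ and a family of algorithms indexed by $\delta$. Suppose $\mathcal U(\lambda,\epsilon',\delta)\le L^{o(1)}$ as $\delta\to0$, for every $\lambda\in[0,1]^n$ and $\epsilon'>0$. Then for every $\mu\in[0,1)^n$ and $\epsilon>0$,*
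$$
\liminf_{\delta\to0}\frac{\mathcal U(\mu,\epsilon,\delta)}{\ln\ln(1/\delta)}\ \ge\ 2\sum_{i>m}\Delta_{1,i}^{-2}.
$$

The proofs are in Appendix A.

## 3 Algorithm

Algorithm 1 runs in epochs of doubling length. Each epoch improves a *leader* using tests that do not involve $\delta$. It then chooses a *default* recommendation, which is overruled only if an *audit* at level $\delta$ proves that another arm is better.

The default is designed to be predictable. When there are many arms, it is the leader from $d\approx\frac12\log_2L$ epochs earlier. An observer at round $t$ then knows all defaults up to about round $t\sqrt L$. If these are good and $t\sqrt L\gtrsim\Delta_j^{-2}L$, the audit takes over before they run out. When there are few arms, the default comes from a shrinking set, and the observer waits until this set contains only good arms.

There are two subroutines. Every call and every test uses fresh samples, and ties are broken in a fixed way.

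**UCB(list, $N$).** Treat the entries of the list as separate arms. An entry that has been pulled $t$ times has index equal to its empirical mean plus
$$
\psi(t)=\sqrt{8\ln(16\log_2(2t))/t}.
$$
An entry not yet pulled has index $+\infty$. For $N$ rounds, pull the entry with the largest index. Return the entry pulled in a uniformly random one of these rounds.

**Prune($A,r$).** If $2^r<n$, return $A$. Otherwise put $\beta_r=\ln(32nr^2L)$ and proceed as follows.

1. Pull each arm of $A$ exactly $\lfloor2^r/n\rfloor$ times. Let $a$ have the largest empirical mean, and let $g_i$ be the empirical mean of $a$ minus that of $i$.
2. List the arms with $g_i>0$ in decreasing order of $g_i$, and put $N_i=\lceil64\beta_r/g_i^2\rceil$. Keep the longest initial segment of the list with $\sum N_i\le2^r$.
3. For each $i$ in this segment, pull $a$ and $i$ exactly $N_i$ times each. Delete $i$ from $A$ if the new average of $a$ exceeds that of $i$ by more than $g_i/4$. Return $A$.

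**Algorithm 1: Audited Bracket UCB**

Set $d=\lceil\frac12\log_2L\rceil$, $w_r=\sqrt{2^{1-r}\ln(8r^2/\delta)}$ and $A_0=[n]$. Choose any arm as the initial recommendation and as $X_r$ for all $r\le0$. In epoch $r=1,2,\dots$:

1. **Propose.** For $s=1,\dots,r$, draw a bracket of $2^s$ independent uniform arms, and let its finalist be UCB(bracket, $\lceil2^r/r\rceil$). Let $Y_r$ be UCB(finalists, $2^r$).
2. **Duel.** Pull $X_{r-1}$ and $Y_r$ exactly $2^r$ times each. The one with the larger average is the leader $X_r$.
3. **Choose the default.** If $n>L^{1/4}$, let $Z_r=X_{r-d}$. Otherwise let $A_r=$ Prune$(A_{r-1},r)$ and let $Z_r$ be any arm in $A_r$.
4. **Audit.** Pull $X_r$ and $Z_r$ exactly $2^r$ times each, obtaining averages $\hat x_r$ and $\hat z_r$. Let $M_r$ be the largest of the lower bounds $\hat x_s-w_s$ and $\hat z_s-w_s$ over $s\le r$. Let $V_r$ be the arm to which this bound belongs.
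5. **Recommend.** Let $O_r=Z_r$ if $\hat z_r+w_r\ge M_r$, and $O_r=V_r$ otherwise. Recommend $O_r$ from the last round of this epoch until $O_{r+1}$ is available.

Steps 1–4 use at most $3\cdot2^r$, $2\cdot2^r$, $3\cdot2^r$ and $2\cdot2^r$ pulls. We pad them to these lengths with ignored pulls. Epoch $r$ then ends by round $20\cdot2^r$. Also, $X_r$, $Z_r$, $A_r$ and $M_r$ can be read from the pulls and rewards, so our stopping times need no access to internal randomness.

## 4 Upper Bounds

As in [1], we assume that rewards are $1$-sub-Gaussian with means in $[0,1]$.

**Theorem 4 ($\epsilon$-good identification).** *For every instance $\rho$ and every $\epsilon>0$, Algorithm 1 satisfies*
$$
\mathcal U^{\rm blind}(\rho,\epsilon,\delta)\ \le\ C\min_{j\le m}\big\{B_j+\Delta_j^{-2}\ln(1/\delta)\big\},\tag{1}
$$
$$
\mathcal U(\rho,\epsilon,\delta)\ \le\ C\sqrt{\ln(1/\delta)}\ \min_{j\le m}B_j,\tag{2}
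$$
$$
\limsup_{\delta\to0}\frac{\mathcal U(\rho,\epsilon,\delta)}{\ln\ln(1/\delta)}\ \le\ C\sum_{i>m}\Delta_{1,i}^{-2}.\tag{3}
$$

**Remark 3 (comparison).** Up to doubly logarithmic factors, Theorem 2 of [1] gives $\min_j\mathcal H_{\rm best}(\epsilon;j)\log(\mathcal H_{\rm best}(\epsilon;j)+\Delta_j^{-2})$, where
$$
\mathcal H_{\rm best}(\epsilon;j)\ge\frac Lj\Big(\sum_{i\le j}\Delta_{i,m+1}^{-2}+\sum_{j<i\le m}(\Delta_{j,i}\vee\Delta_{i,m+1})^{-2}+\sum_{i>m}\Delta_{j,i}^{-2}\Big).
$$
Let $j'=\lceil j/2\rceil$. There are at least $m/2$ terms with $j'\le i\le m$, and each is at least $\Delta_{j'}^{-2}$. Hence $\mathcal H_{\rm best}(\epsilon;j)\ge LH_{j'}/4$. With the same convention on doubly logarithmic factors, (2) improves that theorem by a factor $\sqrt L$ on every instance.

Up to logarithms, the sample size in [2] is $L\max\{\widetilde H,\epsilon^{-2}\}$, where
$$
\widetilde H=\frac1{g(\epsilon/4)}\max_{i>g(\epsilon/2)}i\,\Delta_{1,i}^{-2},\qquad g(x)=|\{i:\Delta_{1,i}\le x\}| .
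$$
For $j=g(\epsilon/4)$ and $i>m$ we have $\Delta_{j,i}\ge\frac34\Delta_{1,i}$, so $H_j\le C\widetilde H\log n$. Up to logarithms, (2) therefore gains a factor $\sqrt L$ over the bound on $\mathcal U$ that follows from [2] as well.

**Remark 4 (optimality).** For $\delta\le1/(512m^2)$, bound (1) matches Corollary 1(a) on every Gaussian instance, except for the factor $\ell_j\log H_j$ in the term that does not involve $\delta$. By Remark 2, the multiplier in (2) is optimal up to $\sqrt{\log\log(1/\delta)}$. We do not close these two gaps. By Theorem 3, bound (3) is optimal up to a universal constant.

**Remark 5 (scope).** Bounds (2) and (3) concern the time at which an observer who knows the instance can rule out further mistakes. They do not assert a smaller error probability at a fixed time. Bound (1) is the relevant one if knowledge of the labels is disallowed. Its stopping rule needs only the number $\mu_{m+1}$.

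The proof of Theorem 4 is in Appendix B.

## Appendix A: Proof of lower bounds

We first describe the idea behind Theorem 1. If a symmetric procedure selects one arm with probability $q$ and another much less often, it must tell them apart on an event of probability about $q$. This costs each of the two arms about $q/\text{gap}^2$ pulls. Every arm can be compared either with a frequently selected good arm or with a rarely selected bad arm. Lemma 1 expresses the cost as a truncated second moment, which lets us add the costs over all values of $q$ without a logarithmic loss.

### A.1 Symmetry and a two-arm bound

We absorb the random order into the procedure, which now shuffles the arms itself. Fix distinct arms $x,y$ and let $\pi$ exchange them. For an event $E=\{\tau<\infty,\widehat S\in\mathcal S\}$, write $E^{xy}=\{\tau<\infty,\pi(\widehat S)\in\mathcal S\}$. Because of the shuffle,
$$
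\mathbb P_{\pi(\nu)}(E)=\mathbb P_\nu(E^{xy})\quad\text{for every mean vector }\nu.\tag{4}
$$
Write $\mathbb P=\mathbb P_\mu$, assume $\mathbb E\tau<\infty$, and let $T_i$ be the number of pulls of arm $i$ up to time $\tau$.

**Lemma 1.** *Suppose $\mathbb P(E)\ge q>0$ and $\mathbb P(E^{xy})\le q/4$. Then for each $z\in\{x,y\}$ and each $g\ge|\mu_x-\mu_y|$,*
$$
\mathbb E\big[(1\wedge g^2T_z)^2\big]\ge cq .
$$

*Proof.* Let $\bar z$ be the other arm and $\kappa=\mu_z-\mu_{\bar z}$. By (4), $\kappa\ne0$.

**Step 1: Simulate arm $z$.** Realize the rewards of $z$ as the unit increments of $G_s=\mu_zs+W_s$, where $W$ is a standard Brownian motion. Define
$$
\sigma=\inf\{s:|\kappa W_s+\kappa^2s/2|=\tfrac12\ln2\},\qquad \widetilde G_s=G_s-\kappa(s-\sigma)^+ .
$$
Let $\widetilde{\mathbb P}$ describe the run that uses $\widetilde G$ in place of $G$, with all other randomness unchanged. The two runs coincide when $T_z\le\sigma$. So the probabilities they give to $E$, or to $E^{xy}$, differ by at most $\alpha:=\mathbb P(T_z>\sigma)$.

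Let $\mathbb Q$ describe the instance in which both $x$ and $y$ have mean $\mu_{\bar z}$. The path $\widetilde G$ has drift $\mu_z$ until its log-likelihood ratio against drift $\mu_{\bar z}$ reaches $\pm\frac12\ln2$, and drift $\mu_{\bar z}$ afterwards. By Girsanov's theorem, $d\widetilde{\mathbb P}/d\mathbb Q$ is this stopped likelihood ratio, so it lies in $[2^{-1/2},2^{1/2}]$. By (4), $\mathbb Q(E)=\mathbb Q(E^{xy})$. Therefore
$$
q\le\widetilde{\mathbb P}(E)+\alpha\le2\widetilde{\mathbb P}(E^{xy})+\alpha\le q/2+3\alpha ,
$$
and $\alpha\ge q/6$.

**Step 2: Bound $\alpha$ from above.** Put $N=1/(3g^2)$. If $\sigma<T_z\le N$, then $|W_\sigma|\ge(\frac12\ln2-\frac16)/g\ge1/(6g)$.

Enlarge the filtration of $W$ at time $0$ by the other arms' rewards and the internal randomness. Then $T_z$ is a stopping time. The Burkholder–Davis–Gundy inequality states that $\mathbb E\sup_{s\le\zeta}W_s^4\le C\,\mathbb E\zeta^2$ for any stopping time $\zeta$. With $\zeta=T_z\wedge N$, Markov's inequality gives
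$$
\alpha\le\mathbb P(T_z>N)+Cg^4\,\mathbb E[(T_z\wedge N)^2]\le C\,\mathbb E\big[(1\wedge g^2T_z)^2\big].\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Let $T=\mathbb E\tau$, which we may assume is finite.

**Step 1: Selection probabilities.** Define
$$
E_i=\{i\in\widehat S\subseteq[m]\}\ \ (i\le m),\qquad E_i=\{\widehat S\setminus[m]=\{i\}\}\ \ (i>m),
$$
and put $p_i=\mathbb P(E_i)$. Then $\sum_{i\le m}p_i\ge(1-\delta)k\ge3k/4$ and $\sum_{i>m}p_i\le\delta$. Hence there is an arm $b$ with $m<b\le m'$ and
$$
p_b\le\frac\delta{m'-m}=\frac k{m\theta}.
$$
Directly from the definitions,
$$
E_x^{xy}\subseteq E_y\quad\text{if }x\le m,\text{ or if both }x,y>m.\tag{5}
$$

**Step 2: The confidence term.** The indices $j\le m$ with $\Delta_{j,m'}^{-2}\ln\theta\le32T$ form an initial segment $[J]$. We show that
$$
\sum_{a\le J}p_a\ge k/2.\tag{6}
$$
Let $\xi_i(t)$ be the sum of the centred rewards of arm $i$ up to round $t$. The process $\sum_i\xi_i(t)^2-t$ is a martingale. Optional stopping and Fatou's lemma give $\mathbb E\sum_i\xi_i(\tau)^2\le T$. So the event
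$$
\Omega=\Big\{\tau\le16T,\ \sum_i\xi_i(\tau)^2\le16T\Big\}
$$
has probability at least $7/8$.

Fix $J<a\le m$ and put $\Delta=\Delta_{a,b}\le\Delta_{a,m'}$, so that $32\Delta^2T\le\ln\theta$. Let $\mathbb P'$ describe the instance with the means of $a$ and $b$ exchanged. On $\Omega$, the log-likelihood ratio of $\mathbb P$ against $\mathbb P'$ at time $\tau$ is
$$
\Delta(\xi_a(\tau)-\xi_b(\tau))+\tfrac12\Delta^2(T_a+T_b)\le\sqrt{32\Delta^2T}+8\Delta^2T\le1+16\Delta^2T\le1+\tfrac12\ln\theta .
$$
By (4), (5) and $\theta\ge512$,
$$
\mathbb P(E_a\cap\Omega)\le e\sqrt\theta\,\mathbb P'(E_a)\le e\sqrt\theta\,p_b\le\frac k{8m}.
$$
At most $k$ of the events $E_a$ occur together, so $\sum_a\mathbb P(E_a\setminus\Omega)\le k/8$. Thus $\sum_{J<a\le m}p_a\le k/4$, which proves (6).

**Step 3: The cost at one level.** For $q\in(0,1]$, let $j(q)$ be the largest $a\le J$ with $p_a\ge q$, or $0$ if there is none. By (6), $\int_0^1j(q)\,dq\ge k/2$. Let
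$$
\mathcal Q=\{q:\ q\ge k/(8m),\ j(q)\ge k/8\}.
$$
Each of the two restrictions removes at most $k/8$ from the integral, so $\int_{\mathcal Q}j(q)\,dq\ge k/4$.

Fix $q\in\mathcal Q$ and put $j=j(q)$ and $j'=\lceil j/2\rceil$. We claim that for every $i\ge j'$,
$$
\mathbb E\big[(1\wedge\Delta_{j',i\vee m'}^2T_i)^2\big]\ge cq.\tag{7}
$$
The means of $i$, $j$ and $b$ all lie in $[\mu_{i\vee m'},\mu_{j'}]$, so we may take $g=\Delta_{j',i\vee m'}$ in Lemma 1. There are two cases, and each uses (5).

- If $p_i\le q/4$, apply the lemma to $E_j$ and the pair $(j,i)$.
- If $p_i>q/4$, note that $p_b\le q/16$. Apply the lemma to $E_i$ and the pair $(i,b)$, with $q/4$ in place of $q$.

**Step 4: Add the levels.** Let $\varphi_i(u)=\mathbb E[(1\wedge T_i/u)^2]$. This function is non-increasing, and $\int_0^\infty\varphi_i(u)\,du=2\mathbb ET_i$.

Put $u_i(q)=\Delta_{j',i\vee m'}^{-2}$ for $i\ge j'$ and $u_i(q)=0$ otherwise. By (7), the set $\{u>0:\varphi_i(u)\ge cq\}$ has length at least $u_i(q)$. Integrating over $q$ gives
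$$
2\mathbb ET_i\ge c\int_{\mathcal Q}u_i(q)\,dq .
$$
The sum $\sum_iu_i(q)$ omits $j'-1$ terms from $j'H(j',m')$. It retains $m'-j'+1\ge j'-1$ terms of the same size. Hence
$$
\sum_iu_i(q)\ge\tfrac12j'H(j',m')\ge\tfrac14j(q)H(j',m').
$$
Since $k/16\le j'\le J$, summing over $i$ yields
$$
T\ge ck\min_{k/16\le j\le J}H(j,m').
$$
The minimizing index is at most $J$, so it also satisfies $\Delta_{j,m'}^{-2}\ln\theta\le32T$. Adding the two inequalities proves the theorem. $\blacksquare$

*Proof of Corollary 1.* For (a), stop at a label-blind time $\tau$ and output $\widehat S_\tau$. Apply Theorem 1 with $k=1$ and $m'=m+1$. Then $\theta=1/(\delta m)\ge\max(512,\delta^{-1/2})$.

For (b), let $u$ be the average of $\mathcal U$. Choose a valid stopping time for each labelling so that the average expectation is at most $2u$. By Markov's inequality, the recommendation at the deterministic round $\lfloor2048u\rfloor$ is bad with average probability at most $1/1024+\delta\le1/512$. Apply Theorem 1 to this procedure with $k=1$, $m'=2m$ and error probability $1/512$. $\blacksquare$

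### A.3 Proofs of Theorems 2 and 3

A stopping time is a rule on histories, so a time that is valid for $\mu$ can also be evaluated under another instance $\lambda$. Once it has occurred, the algorithm is committed to the good arms of $\mu$ until it has collected evidence of order $L$ against $\mu$.

**Lemma 2.** *Suppose $\|\mu-\lambda\|_\infty\le\gamma$, and no arm is both $\epsilon$-good for $\mu$ and $\epsilon'$-good for $\lambda$. Let $\tau$ be valid for $(\mu,\epsilon,\delta)$, and put $t=L/(2\gamma^2)$. Then*
$$
\mathbb P_\lambda(\tau\le t)\le\frac{\mathcal U(\lambda,\epsilon',\delta)}t+2\delta^{1/4}.
$$

*Proof.* We may assume $t_0=\lfloor t\rfloor\ge1$. Let $F$ be the event that $\tau\le t_0$ and $\widehat S_{t_0}$ is not good for $\mu$. Then $F\in\mathcal F_{t_0}$ and $\mathbb P_\mu(F)\le\delta$.

Under $\mathbb P_\mu$, each one-round likelihood ratio of $\lambda$ against $\mu$ has conditional second moment at most $e^{\gamma^2}$. The ratio on $\mathcal F_{t_0}$ therefore has second moment at most $e^{\gamma^2t}=\delta^{-1/2}$. By Cauchy–Schwarz, $\mathbb P_\lambda(F)\le\delta^{1/4}$.

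On $\{\tau\le t_0\}\setminus F$, the arm $\widehat S_{t_0}$ is not good for $\lambda$. For any $\tau'$ valid for $\lambda$, this has $\mathbb P_\lambda$-probability at most $\mathbb P_\lambda(\tau'>t)+\delta$. Apply Markov's inequality and take the infimum over $\tau'$. $\blacksquare$

We also use Lemma 1 of [15]. For a bounded stopping time $\zeta$ and $F\in\mathcal F_\zeta$, it gives
$$
\tfrac12\sum_i(\mu_i-\lambda_i)^2\,\mathbb E_\mu[T_i(\zeta)]\ \ge\ \mathrm{kl}\big(\mathbb P_\mu(F),\mathbb P_\lambda(F)\big),\tag{8}
$$
where $T_i(\zeta)$ counts the pulls of arm $i$ up to $\zeta$. The binary relative entropy satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. In both proofs below, $\zeta=\tau\wedge\lfloor t\rfloor$ and $F=\{\tau\le t\}$.

*Proof of Theorem 2.* If the first alternative fails, some valid $\tau$ has $\mathbb E_\mu\tau\le s/(64\epsilon^2)$. Put $t=L/(8\epsilon^2)$. Since $s\le L$, Markov's inequality gives $\mathbb P_\mu(\tau\le t)\ge7/8$.

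Split the arms of mean zero into $s$ equal blocks. Some block receives at most $1/(64\epsilon^2)$ pulls in expectation up to $\tau$. Raise its means to $2\epsilon$ to obtain $\lambda$. The left side of (8) is at most $1/32$, so $\mathbb P_\lambda(\tau\le t)\ge3/4$.

The good arms of $\lambda$ are exactly this block. Lemma 2 with $\gamma=2\epsilon$ gives $3/4\le\mathcal U(\lambda,\epsilon,\delta)/t+1/2$, which is the second alternative. $\blacksquare$

*Proof of Theorem 3.* For each $\delta$, choose a valid $\tau$ with $\mathbb E_\mu\tau\le\mathcal U(\mu,\epsilon,\delta)+1$. Put $t=L/2$. By the hypothesis and Markov's inequality, $\mathbb P_\mu(\tau\le t)\to1$.

Fix $i>m$ and $0<\eta<1-\mu_1$. Obtain $\lambda$ by raising $\mu_i$ to $\mu_1+\eta$. Arm $i$ is then the only $\eta$-good arm. Lemma 2 with $\gamma=1$ gives $\mathbb P_\lambda(\tau\le t)\le L^{-1+o(1)}$. By (8),
$$
\mathbb E_\mu[T_i(\tau)]\ge(2-o(1))(\Delta_{1,i}+\eta)^{-2}\ln L .
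$$
Sum over $i>m$, let $\delta\to0$, and then let $\eta\to0$. $\blacksquare$

## Appendix B: Proofs of Upper Bounds

Fix $j\le m$ and write $\Delta=\Delta_j$. Since the means lie in $[0,1]$, we have $H_j\ge\max(n/j,\Delta^{-2})$.

We first show that the leader becomes permanently good after $O(B_j)$ rounds in expectation, whatever $\delta$ is. We then analyze the audit and the pruning. Theorem 4 follows by choosing three stopping times.

### B.1 The leader

**Lemma 3.** *Suppose a list contains an entry with mean at least $v$, and let $0<\gamma\le1$. The probability that UCB(list, $N$) returns an entry with mean below $v-\gamma$ is at most*
$$
\frac1{128}+\frac{C\log\log\gamma^{-2}}N\sum_{\text{entries }i:\ \mu_i<v-\gamma}(v-\mu_i)^{-2}.
$$

*Proof.* Fix an entry with mean at least $v$. For $2^u\le t<2^{u+1}$ we have $t\psi(t)\ge\sqrt{8\cdot2^u\ln(16(u+1))}$. By the sub-Gaussian maximal inequality, the entry's index falls below its mean at some such $t$ with probability at most $(16(u+1))^{-2}$. The sum over $u\ge0$ is below $1/128$.

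Outside this event, an entry is pulled only when its index is at least $v$. Consider an entry with gap $g=v-\mu_i>\gamma$, and let $\hat\mu_{i,t}$ be the average of its first $t$ rewards. It is pulled at most $1+\sum_{t\ge1}\mathbf 1\{\hat\mu_{i,t}+\psi(t)\ge v\}$ times. The expectation of this quantity is at most
$$
1+|\{t:\psi(t)>g/2\}|+\sum_{t\ge1}e^{-tg^2/8}\le Cg^{-2}\log\log\gamma^{-2}.
$$
The returned entry comes from a uniformly random round, so summing over entries and dividing by $N$ proves the claim. $\blacksquare$

**Lemma 4.** *There is a random epoch $R\ge1$ with $\mathbb E[2^R]\le CB_j$ such that, for all $r\ge R$,*
$$
\mu_{X_r}\ge\mu_j-\Delta/2\qquad\text{and}\qquad\hat x_r\ge\mu_{X_r}-\Delta/8 .
$$

The epoch $R$ need not be a stopping time. It serves only to bound other times.

*Proof.* Let $r_0$ be the first $r$ with $2^r\ge C_0B_j$, where $C_0$ is a sufficiently large universal constant.

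**Step 1: Proposals often succeed.** Call epoch $r\ge r_0$ *successful* if $\mu_{Y_r}\ge\mu_j-\Delta/4$. Put $\gamma=\Delta/8$ and $s=\lceil\log_2(5n/j)\rceil$. Then $2^s\le10n/j$ and $s\le r$.

Bracket $s$ misses $[j]$ with probability at most $e^{-5}<1/128$. Whenever $\Delta_{j,i}>\gamma$, we have $\Delta_{j,i}^{-2}\le64\Delta_{j,i\vee(m+1)}^{-2}$. So for this bracket and $v=\mu_j$, the sum in Lemma 3 has expectation at most $640H_j$.

If the finalist of this bracket has mean at least $\mu_j-\gamma$, apply Lemma 3 to the finalists with $v=\mu_j-\gamma$. The sum there is at most $r\gamma^{-2}\le64rH_j$. Altogether, the epoch is unsuccessful with probability at most
$$
\frac3{128}+\frac{C\ell_jH_j\,r}{2^r}\le\frac1{16}.
$$
The last inequality holds for large $C_0$, because $r/2^r$ is non-increasing and $r_0\le C\log(C_0)\log H_j$. Proposals in different epochs are independent.

**Step 2: Duels lose little.** Call epoch $r=r_0+u$ *inaccurate* if
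$$
\mu_{X_r}<\max(\mu_{X_{r-1}},\mu_{Y_r})-\frac\Delta{20}\Big(\frac45\Big)^u\qquad\text{or}\qquad\hat x_r<\mu_{X_r}-\frac\Delta8 .
$$
Since $2^{r_0}\Delta^2\ge C_0$, this has probability at most
$$
\exp\big(-C_0(32/25)^u/1600\big)+\exp\big(-C_02^u/128\big)\le16^{-u-1}.
$$

**Step 3: Define $R$.** Let $R$ be the first successful epoch $r\ge r_0$ such that no epoch from $r$ onwards is inaccurate. The permitted losses in Step 2 sum to $\Delta/4$, so both conclusions hold for $r\ge R$.

If $R>r_0+2u$, then either some epoch from $r_0+u$ onwards is inaccurate, or epochs $r_0+u,\dots,r_0+2u$ are all unsuccessful. Hence $\mathbb P(R>r_0+2u)\le16^{-u}$, and
$$
\mathbb E[2^R]\le2^{r_0}\Big(1+\sum_{u\ge0}4^{u+1}16^{-u}\Big)\le CB_j.\qquad\blacksquare
$$

### B.2 The audit

Let $\mathcal E$ be the event that $|\hat x_r-\mu_{X_r}|\le w_r$ and $|\hat z_r-\mu_{Z_r}|\le w_r$ for all $r\ge1$.

**Lemma 5.** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, every $r\ge1$ satisfies*
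$$
\mu_{O_r}\ge\max\{\mu_{Z_r},\ M_r-2w_r\}.
$$

*Proof.* The audit samples are fresh, so $\mathbb P(\mathcal E^c)\le\sum_r4\delta/(8r^2)\le\delta$. Now work on $\mathcal E$. If $\hat z_r+w_r\ge M_r$, then $O_r=Z_r$ and $\mu_{Z_r}\ge\hat z_r-w_r\ge M_r-2w_r$. Otherwise $O_r=V_r$ and $\mu_{V_r}\ge M_r>\hat z_r+w_r\ge\mu_{Z_r}$. $\blacksquare$

The sequence $M_r$ is non-decreasing and $w_r$ is decreasing. Let $r_*$ be the first $r$ with $w_r\le\Delta/12$. It is deterministic, and
$$
2^{r_*}\le C\Delta^{-2}(L+\ell_j).\tag{9}
$$

### B.3 Pruning

**Lemma 6.** *Suppose $n\le L^{1/4}$. Fix $0<\eta\le\Delta_1/8$ and put*
$$
S_\eta=\sum_{i:\ \Delta_{1,i}\ge\Delta_1-4\eta}\Delta_{1,i}^{-2}.
$$
*The probability that arm $1$ is ever deleted is at most $1/L$. If $R'$ is the first epoch with $1\notin A_r$ or $A_r\subseteq[m]$, then*
$$
\mathbb E[2^{R'}]\le C\big(n\eta^{-2}\log n+S_\eta\log(nL\log S_\eta)\big).
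$$

*Proof.* Condition on the first step of Prune. In the test of arm $i$, the difference of averages deviates from its mean by $g_i/4$ in a given direction with probability at most $e^{-N_ig_i^2/64}\le e^{-\beta_r}$. Deleting arm $1$ requires such a deviation. The first claim follows from $\sum_re^{-\beta_r}\le1/L$.

For the second claim, let $r_1$ be the first epoch such that all $r\ge r_1$ satisfy
$$
2^r\ge C_1n\eta^{-2}\log n\qquad\text{and}\qquad2^r\ge257\beta_rS_\eta ,
$$
where $C_1$ is a large universal constant. Then $2^{r_1}$ obeys the claimed bound.

Fix $r\ge r_1$ and condition on a past with $1\in A_{r-1}$. With probability at least $31/32$, all estimates in the first step of Prune are within $\eta$ of their means. In that case $|g_i-\Delta_{1,i}|\le2\eta$ for all $i\in A_{r-1}$, so every bad arm has $g_i\ge\Delta_1-2\eta\ge6\eta$.

Any arm $i$ listed no later than a bad arm then has $\Delta_{1,i}\ge\Delta_1-4\eta\ge4\eta$. It follows that $g_i\ge\Delta_{1,i}/2$ and $N_i\le257\beta_r\Delta_{1,i}^{-2}$. These values of $N_i$ sum to at most $2^r$, so every bad arm is tested.

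A bad arm has $\mu_a-\mu_i\ge g_i-2\eta\ge g_i/2$. It therefore survives its test with probability at most $e^{-\beta_r}\le1/(32n)$. Thus $A_r\subseteq[m]$ with conditional probability at least $15/16$. This gives $\mathbb P(R'>r_1+u)\le16^{-u-1}$ for $u\ge0$, and so $\mathbb E[2^{R'}]\le C2^{r_1}$. $\blacksquare$

### B.4 Proof of Theorem 4

Each stopping time below is the last round of a random epoch $r$, and so is at most $20\cdot2^r$. By Lemma 5, it is valid if on $\mathcal E$ all of $O_r,O_{r+1},\dots$ have mean above $\mu_{m+1}$.

**Step 1: A label-blind stopping time.** Define
$$
R_1=\min\{r:\ M_r-2w_r>\mu_{m+1}\}.
$$
This rule is the same for every labelling. It is valid by Lemma 5 and the monotonicity of $M_r$ and $w_r$. For $r\ge\max(R,r_*)$, Lemma 4 gives
$$
M_r-2w_r\ge\hat x_r-3w_r\ge\mu_j-\tfrac\Delta2-\tfrac\Delta8-\tfrac\Delta4>\mu_{m+1}.
$$
Hence $R_1\le\max(R,r_*)$, whether or not $\mathcal E$ occurs. By (9) and $\Delta^{-2}\ell_j\le B_j$,
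$$
\mathbb E[2^{R_1}]\le C(B_j+\Delta^{-2}L).
$$
This holds for every labelling and every $j\le m$, which proves (1).

**Step 2: A stopping time for many arms.** Suppose $n>L^{1/4}$, so that $Z_r=X_{r-d}$. Define
$$
R_2=\min\big\{r\ge\max(d+1,\,r_*-d):\ \mu_{X_s}\ge\mu_j-\Delta/2\text{ for all }r-d\le s\le r\big\}.
$$
The condition for $r$ is determined at the end of epoch $r$, so this defines a stopping time.

To check validity, work on $\mathcal E$ and put $r'=R_2+d\ge r_*$. For $R_2\le r\le r'$, Lemma 5 gives
$$
\mu_{O_r}\ge\mu_{X_{r-d}}\ge\mu_j-\Delta/2>\mu_{m+1}.
$$
For $r>r'$, it gives
$$
\mu_{O_r}\ge M_{r'}-2w_{r'}\ge\mu_{Z_{r'}}-4w_{r'}\ge\mu_j-\tfrac\Delta2-\tfrac\Delta3>\mu_{m+1}.
$$

By Lemma 4, $R_2\le\max(R+d,\,r_*-d)$. Since $\sqrt L\le2^d\le2\sqrt L$,
$$
\mathbb E[2^{R_2}]\le C\,2^dB_j+C\,2^{-d}\Delta^{-2}(L+\ell_j)\le C\sqrt L\,B_j .
$$
This proves (2) when $n>L^{1/4}$.

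**Step 3: A stopping time for few arms.** Suppose $n\le L^{1/4}$, and define
$$
R_3=R_1\wedge\min\{r:\ A_r\subseteq[m]\}.
$$
The sets $A_r$ are nested, and they are nonempty because Prune never deletes its arm $a$. Once $A_r\subseteq[m]$, every default from then on is good. Lemma 5 and Step 1 show that $R_3$ is valid.

If arm $1$ is never deleted, then $R_3\le R'$. In all cases $R_3\le\max(R,r_*)$. Hence
$$
2^{R_3}\le2^{R'}+2^R+2^{r_*}\mathbf 1\{\text{arm 1 is ever deleted}\}.
$$
By Lemma 6 and (9), the last term has expectation at most $2^{r_*}/L\le CB_j$. So for every $0<\eta\le\Delta_1/8$,
$$
\mathcal U(\rho,\epsilon,\delta)\le C\big(B_j+n\eta^{-2}\log n+S_\eta\log(nL\log S_\eta)\big).\tag{10}
$$

**Step 4: Choose $\eta$.** First take $\eta=\Delta_1/8$, so that $S_\eta\le4n\Delta_1^{-2}$. Since $n\le L^{1/4}$, the last two terms of (10) are at most
$$
CL^{1/4}(\log L)\,\Delta_1^{-2}\ell_1\le C\sqrt L\,B_j .
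$$
This proves (2) in the remaining case.

Finally, fix the instance and $\epsilon$. Choose $\eta\le\Delta_1/8$ with $4\eta<\mu_m-\mu_{m+1}$, so that $S_\eta=\sum_{i>m}\Delta_{1,i}^{-2}$. For all sufficiently small $\delta$ we have $n\le L^{1/4}$, and (10) applies. Dividing it by $\ln L$ and letting $\delta\to0$ proves (3). $\blacksquare$
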